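# A Short Proof of Linear Convergence for Quantized Averaged Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rikos, Jiang, Charalambous and Johansson showed that gradient descent with finite-time quantized averaging over a digraph converges linearly to a neighborhood of the optimum. We give a short, self-contained proof, with the same step-size range, the same rate and a smaller error term. The stopping test of the averaging protocol makes each iteration a rounded centralized gradient step, and one secant slope shows that this step contracts. For vector states, the secant slope is replaced by a comparison of two tangent planes on a sphere. We use no disagreement estimate, co-coercivity inequality or second derivative.**

***Index Terms*—Distributed optimization, quantized consensus, directed graphs, gradient descent, linear convergence.**

## I. Introduction

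**Motivation.** In quantized averaged gradient descent [1], [2], each of $n$ nodes takes a gradient step on its own cost, and the network then averages the results using integer messages. The main convergence result, [1, Theorem 1], concerns costs that are $L_i$-smooth and $\mu_i$-strongly convex. Let $L=\sum_i L_i$ and $\mu=\min_i\mu_i$. For every step size $0<\alpha\le 2n/(\mu+L)$, the mean state $\hat x^{[k]}$ satisfies

$$
\|\hat x^{[k+1]}-x^*\|\le\Big(1-\frac{\alpha\mu}{n}\Big)\|\hat x^{[k]}-x^*\|+\Big(\frac{4\alpha L}{n}+2\Big)\Delta, \tag{1}
$$

where $x^*$ is the optimum and $\Delta$ is the quantization level. The other two theorems of [1] are deduced from this one. Our aim is to derive it directly from the definitions.

**Main Contributions.**

- We prove (1) with the error term reduced to $\frac32\Delta$ (Theorem 1). The proof consists of one summation and one difference quotient.
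- The quantizer and the averaging protocol of [1] act on scalars. We also treat states in $\mathbb R^p$ (Theorem 2), where coordinatewise quantization necessarily introduces a factor $\sqrt p$.
- We prove the properties of the averaging protocol that [1] takes as given (Lemma 1 and Proposition 1).

**Paper Organization.** Section II compares our argument with earlier ones. Sections III and IV fix the setting. Section V proves the main theorem, Section VI extends it to vectors, and Section VII concludes. The appendices contain the proofs for vector states and for termination.

## II. Related Works

The proof in [1] starts from a formula for the output of the averaging protocol, stated without proof. It bounds the error of the mean by $2\Delta$, the disagreement among nodes by $4\Delta$, and the resulting gradient mismatch by $4L\Delta$. It then obtains a contraction from the strengthened co-coercivity inequality [3, Theorem 2.1.12].

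Two other analyses are close to ours. Bastianello, Rikos and Johansson [4] view the method as inexact projected gradient descent and quote the contraction from the literature. Their factor is below one only for $\alpha<2/\max_iL_i$, which need not cover the range in (1). Wu *et al.* [5] study a momentum variant. They state that the nodes agree exactly after averaging [5, Proposition 1], omit the proof, and use this fact to remove the disagreement terms. The reduction to a centralized iteration is therefore not new. We obtain both agreement and accuracy from the stopping test alone.

The contraction of a gradient step is classical. Larsson and Michelusi [6] derive it from their mean Hessian theorem, whose proof for once differentiable costs again uses [3, Theorem 2.1.12]. Our secant slope is the one-dimensional mean Hessian, for which that inequality is unnecessary. Lemma 2, which we need only for vectors, is also known [7], [8]. Our proof is a geometric form of the four-inequality argument of Wachsmuth and Wachsmuth [8, Lemma 2.1], in which placing the test points on a sphere removes the algebra.

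Finite-time convergence of averaging by mass splitting is studied in [9]. Our termination proof uses the sum-of-squares potential familiar from Kashyap, Başar and Srikant [10]. Table I summarizes the comparison.

**Table I.** Ingredients of the convergence proofs.

| | Full range of (1) | Disagreement estimate | Contraction | Output of averaging |
|---|---|---|---|---|
| [1] | yes | needed | from cited co-coercivity | stated |
| [4] | no | not needed | cited | cited |
| Theorem 1 | yes | not needed | one secant slope | one summation |

## III. Notation and Background

**Mathematical Notation and Symbols.** We write $\|\cdot\|$ for the Euclidean norm. A hat on a node variable denotes its network average, as in $\hat x=\frac1n\sum_i x_i$.

**Graph-Theoretic Notions.** The nodes $v_1,\dots,v_n$ of a digraph $\mathcal G$ communicate in synchronous rounds. In each round, a node sends to its out-neighbors and then receives from its in-neighbors.

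**Quantizers.** The mid-rise quantizer of level $\Delta>0$ is $q_\Delta(\xi)=\Delta(\lfloor\xi/\Delta\rfloor+\frac12)$. It satisfies

$$
|q_\Delta(\xi)-\xi|\le\Delta/2\qquad\text{for all }\xi\in\mathbb R. \tag{2}
$$

## IV. Problem Formulation

### A. Optimization Problem

Node $v_i$ holds a differentiable cost $f_i:\mathbb R^p\to\mathbb R$, and the network seeks the minimizer $x^*$ of $F=\sum_if_i$. As in the analysis of [1], the minimization is unconstrained. Although [1] writes the costs on $\mathbb R^p$, its states, quantizer and averaging protocol are scalar. We accordingly take $p=1$ in Section V and arbitrary $p$ in Section VI.

### B. Assumptions

The following are the three assumptions of [1].

**Assumption 1.** The digraph $\mathcal G$ is strongly connected.

**Assumption 2.** For each $i$ there are $L_i,\mu_i>0$ such that, for all $u,x$,

$$
\|\nabla f_i(u)-\nabla f_i(x)\|\le L_i\|u-x\|, \tag{3}
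$$

$$
f_i(u)\ge f_i(x)+\nabla f_i(x)^\top(u-x)+\tfrac{\mu_i}{2}\|u-x\|^2. \tag{4}
$$

**Assumption 3.** The nodes share the level $\Delta$ and a positive integer $D$ that is at least the diameter of $\mathcal G$.

Summing over $i$ shows that $F$ satisfies (3) and (4) with constants $L$ and $\mu$. Hence $x^*$ exists, is unique, and satisfies $\nabla F(x^*)=0$.

Put $\beta=\alpha/n$ and $\vartheta=1-\beta\mu$. The condition $\alpha\le2n/(\mu+L)$ says exactly that $1-\beta L\ge-\vartheta$. Therefore

$$
|1-\beta s|\le\vartheta\qquad\text{for every }s\in[\mu,L]. \tag{5}
$$

## V. Distributed Optimization with Quantized Communication

### A. The Algorithm

We restate Algorithms 1 and 2 of [1].

> **Algorithm 1** (Quantized averaged gradient descent)
>
> **Iteration:** For $k=0,1,\dots$, node $v_i$
> 1. computes $z_i^{[k+1]}=x_i^{[k]}-\alpha\nabla f_i(x_i^{[k]})$;
> 2. runs Algorithm 2 with input $z_i^{[k+1]}$ and takes the output as $x_i^{[k+1]}$.

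> **Algorithm 2** (Quantized averaging)
>
> **Initialization:** Given the input $z_i$, node $v_i$ sets the integer mass $y_i=2q_\Delta(z_i)/\Delta$ and the counter $c_i=2$.
>
> **Iteration:** Rounds are grouped into blocks of length $D$. Node $v_i$ acts as follows.
> 1. At the start of a block, it sets $m_i=\lfloor y_i/c_i\rfloor$ and $M_i=\lceil y_i/c_i\rceil$.
> 2. In each round, it replaces $m_i$ by the minimum, and $M_i$ by the maximum, over itself and its in-neighbors.
> 3. In each round, it cuts $y_i$ into $c_i$ integer pieces that differ by at most one. It keeps a largest piece. It sends each other piece to itself or an out-neighbor, chosen uniformly and independently. Then $y_i$ and $c_i$ become the sum and the number of the pieces it holds.
> 4. At the end of a block, if $M_i-m_i\le1$, it outputs $m_i\Delta$ and stops.

Our error analysis uses only two features of Step 3: it keeps $c_i\ge1$, and it conserves $\sum_iy_i$ and $\sum_ic_i$.

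### B. Convergence of Algorithm 1

We first read off the output of Algorithm 2 from its stopping test.

**Lemma 1.** *When Algorithm 2 stops, it does so at all nodes at once, with a common output $w$ satisfying $|w-\hat z|\le\frac32\Delta$.*

*Proof.* After the $D$ rounds of a block, every node holds the same pair $m=\min_j\lfloor y_j/c_j\rfloor$ and $M=\max_j\lceil y_j/c_j\rceil$, where $y_j,c_j$ are taken at the start of the block. So the nodes stop together and output $w=m\Delta$.

Sum the inequalities $mc_j\le y_j\le Mc_j$ over $j$. The conserved totals and the test $M\le m+1$ give

$$
w\le\frac1n\sum_jq_\Delta(z_j)\le w+\Delta .
$$

By (2), the middle term is within $\Delta/2$ of $\hat z$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\alpha\le2n/(\mu+L)$. For every $k\ge1$, and also for $k=0$ if the initial states agree, the iterates of Algorithm 1 satisfy*

$$
|\hat x^{[k+1]}-x^*|\le\Big(1-\frac{\alpha\mu}{n}\Big)|\hat x^{[k]}-x^*|+\frac32\Delta. \tag{6}
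$$

*In particular, (1) holds.*

*Proof.* By Lemma 1 (or by hypothesis, if $k=0$), all nodes hold the same state $x=\hat x^{[k]}$. Hence

$$
\hat z^{[k+1]}=x-\beta\nabla F(x). \tag{7}
$$

Every secant slope of $F'$ lies in $[\mu,L]$. The upper bound is (3), and the lower bound follows by adding (4) to its copy with $u$ and $x$ exchanged. Since $F'(x^*)=0$, we have $F'(x)=s(x-x^*)$ for some $s\in[\mu,L]$. By (5),

$$
|\hat z^{[k+1]}-x^*|=|1-\beta s|\,|x-x^*|\le\vartheta|x-x^*| .
$$

Finally, $|\hat x^{[k+1]}-\hat z^{[k+1]}|\le\frac32\Delta$ by Lemma 1. ∎

Since $0\le\vartheta<1$, iterating (6) gives linear convergence to a neighborhood at every node:

$$
|x_i^{[k]}-x^*|\le\vartheta^{k-1}|\hat x^{[1]}-x^*|+\frac{3n\Delta}{2\alpha\mu},\qquad k\ge1 .
$$

The iterates are defined as long as Algorithm 2 stops, which [1] takes as known. For completeness, Appendix B proves that it does so with probability one.

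**Remark 1** (The first iteration). The recursion from which [1] derives (1) is also stated for $k\ge1$, and this restriction is necessary. Take $n=2$, $f_1=\frac12(x-20)^2$, $f_2=\frac32(x-20)^2$, $\alpha=\frac12$ and $\Delta=1$. Start from $x_1^{[0]}=40$ and $x_2^{[0]}=0$. Then $\hat x^{[0]}=x^*=20$ and $z_1^{[1]}=z_2^{[1]}=\hat x^{[1]}=30$. At $k=0$, inequality (1) would read $10\le6$.

**Remark 2** (Changing the quantizer). The proof uses nothing from earlier iterations except agreement. The common level may therefore change between iterations, and (6) holds with the current level. This gives [1, Theorem 2]. Since Lemma 1 uses the quantizer only through (2), it also gives the inequality of [1, Theorem 3] at iterations where the finite-bit quantizer does not saturate. We make no claim about saturated iterations.

## VI. Vector-Valued States

For states in $\mathbb R^p$, the nodes run Algorithm 2 on each coordinate, as in [4], [5].

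**Theorem 2.** *Under the hypotheses of Theorem 1, for every dimension $p$ and the same values of $k$,*

$$
\|\hat x^{[k+1]}-x^*\|\le\Big(1-\frac{\alpha\mu}{n}\Big)\|\hat x^{[k]}-x^*\|+\|e^{[k+1]}\|, \tag{8}
$$

*where the averaging error $e^{[k+1]}=\hat x^{[k+1]}-\hat z^{[k+1]}$ has norm at most $\frac32\sqrt p\,\Delta$.*

*Proof.* The proof is given in Appendix A. ∎

The analysis in [1] rests on the bound $\|e^{[k+1]}\|\le2\Delta$. Whenever that bound holds, (8) implies (1) in any dimension. This is the case, for example, if each coordinate is quantized at level $\Delta/\sqrt p$.

**Remark 3** (Dependence on the dimension). At level $\Delta$ per coordinate, a term of order $\sqrt p\,\Delta$ is unavoidable. Take $n=2$, $\alpha=1$ and $f_1=f_2=\frac12\|x-x^*\|^2$, with $x^*=\frac34\Delta(1,\dots,1)$. If the nodes start at $0$, they stay there. The additive term must then be at least $(1-\vartheta)\|x^*\|=\frac38\sqrt p\,\Delta$.

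## VII. Conclusions and Future Directions

The convergence theorem of [1] follows from two facts: the stopping test certifies a common rounded average, and a centralized gradient step contracts. Both can be checked in a few lines from the definitions. The resulting one-step error term does not depend on the step size or the costs.

Lemma 1 applies to any rule for moving mass that conserves the two totals and keeps the counters positive. It would be useful to find the rules of this kind that need the fewest rounds, since the error analysis carries over unchanged.

## Appendix A: Proof of Theorem 2

The following lemma takes the place of the secant slope. Its origin is discussed in Section II.

**Lemma 2.** *Let $h:\mathbb R^p\to\mathbb R$ be differentiable, with tangent planes $\ell_x(u)=h(x)+\nabla h(x)^\top(u-x)$. If $|h(u)-\ell_x(u)|\le\frac\vartheta2\|u-x\|^2$ for all $u,x$, then $\nabla h$ is $\vartheta$-Lipschitz.*

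*Proof.* Let $d=\|x-y\|>0$, and consider the sphere with diameter $[x,y]$. For $u$ on this sphere, $u-x$ and $u-y$ are orthogonal, so

$$
|\ell_x(u)-\ell_y(u)|\le\tfrac\vartheta2\big(\|u-x\|^2+\|u-y\|^2\big)=\tfrac\vartheta2d^2 .
$$

On a sphere of diameter $d$, the maximum and minimum of an affine function with gradient $g$ differ by $\|g\|d$. Hence $\|\nabla h(x)-\nabla h(y)\|\,d\le\vartheta d^2$. ∎

We now prove the theorem. For any $u,x$, we can write

$$
F(u)-F(x)-\nabla F(x)^\top(u-x)=\tfrac s2\|u-x\|^2\qquad\text{with }s\in[\mu,L].
$$

The lower bound on $s$ is (4), and the upper bound follows by integrating (3) along $[x,u]$. For $h=\frac12\|\cdot\|^2-\beta F$, this gives

$$
h(u)-\ell_x(u)=\tfrac12(1-\beta s)\|u-x\|^2 .
$$

By (5), Lemma 2 applies to $h$.

Lemma 1, applied to each coordinate, shows that the nodes agree and that $\|e^{[k+1]}\|\le\frac32\sqrt p\,\Delta$. Thus (7) holds, that is, $\hat z^{[k+1]}=\nabla h(\hat x^{[k]})$. Since $\nabla h(x^*)=x^*$, Lemma 2 yields

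$$
\|\hat z^{[k+1]}-x^*\|\le\vartheta\|\hat x^{[k]}-x^*\| .
$$

The triangle inequality gives (8). ∎

## Appendix B: Termination of Algorithm 2

**Proposition 1.** *Under Assumptions 1 and 3, Algorithm 2 stops with probability one.*

*Proof.* Let Step 3 run forever, and record the pieces at each node just after cutting. There are $2n$ integer pieces, and they stay within their initial range. This defines a finite Markov chain, which almost surely enters a closed communicating class.

Among integer lists of a given length and sum, the sum of squares is minimal exactly when the entries differ by at most one. So the sum of squares of all pieces never increases, and it drops whenever two pieces differing by at least two meet at a node. On the closed class this sum is constant. There, no such meeting is possible, and cutting leaves the pieces unchanged.

Fix a state in the class, and let $a$ and $b$ be the smallest and largest values of a piece. A node $v$ that holds a piece of value $b$ holds one forever. A node that receives a piece from another node then has at least two, so it sends out a smallest piece in the next round. Hence, starting at any node with at least two pieces, a relay along any prescribed directed path has positive probability. Such a starting node exists because $2n>n$.

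Choose a node holding a piece of value $a$. If it has no other piece, a first relay brings it one. A second relay then carries the value $a$ to $v$, where it meets $b$. Therefore $b-a\le1$.

Consequently, all ratios $y_i/c_i$ eventually remain in $[a,a+1]$, and the next complete block passes the stopping test. ∎
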